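# THE RESTRICTED MINIMAX INITIAL SAMPLE SIZE FOR A BLINDED VERSION OF STEIN'S PROCEDURE

Claude

*Autonomous unpublished manuscript*

A confidence interval of fixed width and guaranteed coverage is wanted for a normal mean. The only prior information is the expectation $\eta_0$ of the sample size that a known variance would require. Lee and Woodroofe showed that the minimax initial sample size for Stein's procedure, and the minimax excess sample size, are of order $\sqrt{\eta_0}$. It is shown here that this order cannot be retained if sampling is blinded, in the sense that the signs of the observations are hidden until sampling ends. As $\eta_0\to\infty$, the minimax initial size for two blinded stages is asymptotic to $(\kappa\eta_0)^{4/5}(\frac45\log\eta_0)^{-3/5}$, and the minimax excess is five times as large. With three blinded stages the minimax excess is asymptotic to $4\kappa(\eta_0/\log\eta_0)^{3/4}$, and fully sequential blinded sampling does no better. The constant $\kappa$ is defined by an extremal problem, lies between .56 and .71, and is the same for every fixed confidence level.

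*Key words and Phrases:* Bernstein's constant; blinded sample size review; fixed width interval; minimax solution; subharmonic function.

*AMS Classification:* 62L12, 62C20.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent $N(\mu,\sigma^2)$ variables, with both parameters unknown, and suppose that an estimate $\hat\mu$ must satisfy
$$P_{\mu,\sigma}[|\hat\mu-\mu|\le h]\ge 1-\alpha\qquad\text{for all }\mu,\sigma. \tag{1}$$
For known $\sigma$ this takes about $\eta=c^2\sigma^2/h^2$ observations, where $\Phi(c)=1-\alpha/2$. Stein [14] met (1) for unknown $\sigma$ by estimating $\eta$ from the variance of an initial sample of size $m$. Lee and Woodroofe [7], extending [18], chose $m$ by the minimax principle over all priors that give $\eta$ a specified mean $\eta_0$. Their choice is $m\sim\sqrt{(1+c^2)\eta_0/2}$, and the largest expected sample size then exceeds $\eta_0$ by about $2m$.

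The question considered here is how much of this can be achieved when the choice of sample size must also be blinded. Suppose that $X_i$ is the difference between treatment and control in the $i$th matched pair, and that the assignments within pairs are concealed until the trial ends. Then the sample size can depend only on $|X_1|,|X_2|,\dots$, although $\hat\mu$ may use the signs.

Let $V_2$, $V_3$ and $V_\infty$ be the minimax excess sample sizes for two-stage, three-stage and fully sequential blinded procedures that satisfy (1). It will be shown that, as $h\downarrow0$,
$$V_2\sim5m_h,\qquad\text{where}\quad m_h=(\kappa\eta_0)^{4/5}\left(\tfrac45\log\eta_0\right)^{-3/5}, \tag{2}$$
that an initial size $m$ is asymptotically minimax for two stages if and only if $m\sim m_h$, and that
$$V_3\sim V_\infty\sim4\kappa\left(\frac{\eta_0}{\log\eta_0}\right)^{3/4}. \tag{3}$$
Here $\kappa$ is an absolute constant. So, in the minimax sense, one unblinded look at the data is worth more than any number of blinded looks. The lower bounds allow randomization and arbitrary estimates $\hat\mu$. The constant $\kappa$ is not evaluated in closed form, and no claim is made about the accuracy of (2) and (3) for moderate $\eta_0$.

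Without blinding, sequential sampling has bounded excess [13], and triple sampling has comparable asymptotic efficiency [4]. Blinded reviews based on a normal mixture were proposed by Gould and Shih [3]. The more usual method ignores the treatment effect when estimating the variance [6]. Its analogue here estimates $\sigma^2+\mu^2$ and has infinite maximum excess. Recently, Xu and Friede [20] have studied blinded continuous monitoring, and Maeda, Hattori and Friede [10] have obtained a lower bound on power, free of the effect size, from a conservative blinded confidence limit. Those papers analyze particular rules, whereas (2) and (3) concern all rules.

The closest lower bound is that of Wu and Yang [19], who showed that $n^{-1/4}$ is the minimax rate for estimating the variance of a two-component normal mixture. That result does not determine (2) or (3). The cost of (1) is governed by bias, which can be made smaller than $n^{-1/4}$ at the expense of variance. The device of approximating a nonsmooth function and estimating the approximant without bias comes from Lepski, Nemirovski and Spokoiny [8] and Cai and Low [1]. Bernstein's constant and a preliminary test for nearness to the singularity also appear in [1]. The rescaling of that constant by a potential-theoretic factor has a precedent in the work of Vasiliev and Totik on polynomial approximation; see [15].

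The main result is stated in Section 2, where (2) is deduced from it. Section 3 determines the least possible bias of a blinded variance estimate, subject to a bound on its mean square error. The main result is proved in Section 4.

## 2. The Main Result

Let $\omega$ be an auxiliary random element, independent of the data, with a known distribution. A *blinded procedure* $\delta=(t,\hat\mu)$ consists of a finite stopping time $t$ for the sequence $\omega,|X_1|,|X_2|,\dots$ and a measurable function $\hat\mu$ of $\omega,X_1,\dots,X_t$. It is *valid* if (1) holds.

The procedure has two stages, with nonrandom initial size $m$, if $t\ge m$ and $t$ is determined by $\omega,|X_1|,\dots,|X_m|$. It has three stages if these variables determine some $t_1\ge m$, and $t\ge t_1$ is determined by $\omega,|X_1|,\dots,|X_{t_1}|$.

Write $a=c^2/h^2$, so that $\eta=a\sigma^2$. Let $\Xi_0$ be the class of priors for $(\mu,\sigma)$ under which $\sigma^2$ has mean $\sigma_0^2$, let $\eta_0=a\sigma_0^2$, and put
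$$\bar r(\delta)=\sup_{\xi\in\Xi_0}\int E_{\mu,\sigma}(t)\,d\xi-\eta_0 .$$
Let $V_2(m)$ be the infimum of $\bar r$ over valid two-stage blinded procedures with initial size $m$, and let $V_2=\inf_mV_2(m)$. Let $V_3$ and $V_\infty$ be the infima over valid three-stage blinded procedures and over all valid blinded procedures.

Two constants enter the solution. The first is
$$\beta=\inf_H\ \sup_{x\in\mathbb R}\big|H(x)-|x|\big|, \tag{4}$$
where $H$ ranges over entire functions of exponential type at most one. This is Bernstein's constant, $\beta=.28016\ldots$; see [9] and [16].

For the second, let $d(w)$ be the distance from $w^2$ to $[0,\infty)$, for complex $w$, and let
$$Q(w)=\tfrac12[1+d(w)^2].$$
Let $\mathcal U$ be the class of subharmonic functions $u$ on the plane that vanish on the real axis and satisfy $0\le u\le Q$. Define
$$A=\sup_{u\in\mathcal U}\limsup_{y\downarrow0}\frac{u(iy)}{y},\qquad \kappa=\frac{24^{1/4}\beta}{A},\qquad b_x=\frac{2\kappa}{x^{1/4}(\log x)^{3/4}}\quad(x>1).$$
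Lemma 3.1 shows that $.877<A<1.092$, so that $.56<\kappa<.71$.

**Theorem 2.1.** *Fix $0<\alpha<1$.*

*i) For each $0<\gamma<1$ there is an $m_*$, depending only on $\alpha$ and $\gamma$, such that for all $h$ and $\sigma_0$,*
$$V_2(m)\le m+1+2(1+\gamma)\eta_0b_m\qquad(m\ge m_*), \tag{5}$$
$$V_2(m)\ge m+2(1-\gamma)\eta_0b_{\max(m,m_*)}\qquad(m\ge1). \tag{6}$$

*ii) $V_3\sim V_\infty\sim2\eta_0b_{\eta_0}$ as $\eta_0\to\infty$. That is, (3) holds.*

**Corollary 2.1.** *As $\eta_0\to\infty$, $V_2\sim5m_h$. Moreover, $V_2(m)\sim V_2$ if and only if $m\sim m_h$.*

**Proof.** The definition of $m_h$ gives $2\eta_0b_{m_h}\sim4m_h$. So, if $x=m/m_h$ stays in a compact subset of $(0,\infty)$, then (5) and (6) give
$$V_2(m)/m_h=x+4x^{-1/4}+o(1).$$
Outside a sufficiently large compact set, (6) and the monotonicity of $b$ give $V_2(m)/m_h\ge6$ for large $\eta_0$. The function $x+4x^{-1/4}$ has minimum 5, attained only at $x=1$. $\diamond$

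The lower bounds also apply to a parallel trial with fair-coin allocation and normal responses with means $\mu_0\pm\mu$, even if $\mu_0$ is known. Indeed, the pooled responses can be written as $\mu_0+\varepsilon_i|X_i|$, with independent fair signs $\varepsilon_i$ that may be included in $\omega$. The upper bounds are asserted only for the paired model.

The proofs use the coverage function and a normalized form of it,
$$G(x)=2\Phi(c\sqrt x)-1,\qquad\Gamma(x)=\frac{G(x)-G(1)}{G'(1)}.$$
Here $\Gamma$ is bounded, increasing and strictly concave, $\Gamma''(1)<0$, and $x\Gamma'(x)$ and $x^2\Gamma''(x)$ are bounded. Consequently, there are positive constants $c_0$ and $C$ for which
$$x-1-C(x-1)^2\le\Gamma(x)\le x-1-c_0\Gamma(x)^2,\qquad|x\Gamma'(x)-1|\le C|\Gamma(x)|. \tag{7}$$

The lower bound in [7] comes from an auxiliary decision problem whose regret is $\eta E[t/\eta-1-\Gamma(t/\eta)]$. That method cannot give Theorem 2.1. With $\tilde\sigma^2_m$ as in Lemma 3.5 and $m=\lceil\eta_0^{2/3}\rceil$, the blinded rule $t=m+\lceil a\tilde\sigma_m^2\rceil$ has maximum Bayes regret $O(\eta_0^{2/3})$ in that problem, by (7). This is of smaller order than both (2) and (3).

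## 3. Preliminary Lemmas

Throughout, $Z$ is standard normal with density $\varphi$, and $He_j$ is the monic Hermite polynomial of degree $j$. Constants and error terms may depend on $\alpha$ and on fixed quantities such as $\gamma$ and $R$, but they are uniform in $\mu$, $\sigma$ and $h$. For a sample size $n$, write
$$\lambda=\tfrac14\log n,\qquad s_n=(6\lambda/n)^{1/4},\qquad r_n=n^{-1/4}\log n .$$
Then $b_n=\beta s_n/(A\lambda)$.

Standard facts about subharmonic functions may be found in [11]. Suppose that $u\ge0$ is subharmonic near the disc $|w|\le\rho$ and vanishes on its real diameter. Then the Poisson formula for the upper half disc gives
$$u(w)\le\frac{L_\rho(u)\operatorname{Im}w}{(1-|w|/\rho)^4},\qquad L_\rho(u)=\frac2{\pi\rho}\int_0^\pi u(\rho e^{is})\sin s\,ds, \tag{8}$$
in that half disc. There is a similar bound in the lower half.

**Lemma 3.1.** *The class $\mathcal U$ has a largest element $U$, and $U(w)=O(|\operatorname{Im}w|)$ on bounded sets. Near zero, $U=|\operatorname{Im}\zeta|$, where $\zeta$ is analytic and real on the real axis, with $\zeta(0)=0$ and $\zeta'(0)=A$. Further, $L_\rho(U)=A$ for small $\rho$, $U(w)\ge2\cdot3^{-3/4}|\operatorname{Im}w|$, and $.877<A<1.092$.*

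**Proof.** By (8), the members of $\mathcal U$ are uniformly $O(|\operatorname{Im}w|)$ on bounded sets. So the upper semicontinuous regularization $U$ of their supremum vanishes on the real axis and belongs to $\mathcal U$. By symmetry, $U(\bar w)=U(w)$.

Near zero $U\le\frac14$, while $Q\ge\frac12$. The Poisson modification of $U$ on a small disc near zero that avoids the real axis therefore belongs to $\mathcal U$. So $U$ is harmonic on such discs, and the reflection principle gives $\zeta$. Since $\zeta$ has real Taylor coefficients, $L_\rho(U)=\zeta'(0)=A$.

Next, $d(w)\ge(\operatorname{Im}w)^2$ and $\frac12(1+y^4)\ge2\cdot3^{-3/4}|y|$. So $2\cdot3^{-3/4}|\operatorname{Im}w|$ belongs to $\mathcal U$, and $A>.877$. Finally, (8) and a direct integration give
$$A\le L_\rho(Q)=\frac1{\pi\rho}\Big[2+\frac{16+8\sqrt2}{15}\rho^4\Big],$$
which is less than $1.092$ when $\rho=.78$. $\diamond$

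Now let
$$v=\mu^2+\sigma^2,\qquad\theta=\mu^2/v,\qquad Y_i=|X_i|/\sqrt v,$$
so that $\sigma^2=(1-\theta)v$. The distribution $P_\theta$ of the $Y_i$ depends only on $\theta$. The density of $Y_1$ is $2\varphi(y)\ell_\theta(y)$ for $y>0$, where
$$\ell_z(y)=(1-z)^{-1/2}\exp\Big\{-\frac{z(1+y^2)}{2(1-z)}\Big\}\cosh\frac{y\sqrt z}{1-z}.$$
The first part of the next lemma is the Hammersley-Chapman-Robbins inequality with a complex parameter.

**Lemma 3.2.** *Let $f$ be a bounded real function of $Y_1,\dots,Y_n$. Then $F(\theta)=E_\theta f$ extends analytically to a fixed disc about zero, and the following hold for large $n$.*

*i) Uniformly for $\theta\ge0$ and complex $z$ with $\theta+|z|=O(r_n)$,*
$$|F(z)-F(\theta)|^2\le(e^{\Delta^2}-1)E_\theta f^2,\qquad\Delta=\sqrt{n/6}\,|z^2-\theta^2|+O(n^{-1/4}\log^3n).$$

*ii) If $|f|\le1$ and $P_0[f\ne0]\le p$, where $p\ge1/n$, then $|F(z)|\le Cp$ for $|z|\le(n\log n)^{-1/4}$.*

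**Proof.** For $|z|\le\frac12$, the function $\ell_z(y)$ is analytic in $z$, and $|\ell_z(y)|\le e^{C|z|(1+y^2)}$. The same bound holds for $1/\ell_z$ when $z\ge0$. So $F$ extends to a small disc, on which $E_0\ell_z=1$. Expansion and Cauchy's estimates give
$$\ell_z(y)=1-\tfrac1{12}z^2He_4(y)+O(|z|^3e^{y^2/16}) \tag{9}$$
for small $z$. Since $E_0(He_4^2/\ell_\theta)=24+O(\theta^2)$,
$$\Delta_1:=\Big\{E_0\frac{|\ell_z-\ell_\theta|^2}{\ell_\theta}\Big\}^{1/2}\le\frac{|z^2-\theta^2|}{\sqrt6}+O(|z|^3+\theta^3).$$
For $n$ observations, the square of the corresponding quantity is $(1+\Delta_1^2)^n-1$. Assertion i) follows from the Cauchy-Schwarz inequality.

For ii), let $j=\log n$. Taylor's theorem for $|w|^j$ at $w=1$, together with $E_0\ell_z=1$ and (9), gives
$$E_0|\ell_z|^j\le1+j^2E_0\big[|\ell_z-1|^2\max(1,|\ell_z|)^j\big]\le1+Cj^2|z|^4.$$
By Hölder's inequality, $|F(z)|\le p^{1-1/j}e^{Cnj|z|^4}\le C'p$. $\diamond$

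**Lemma 3.3.** *Let $f_n$ be bounded functions of $Y_1,\dots,Y_n$, where $n\to\infty$ through any sequence. Suppose that $E_\theta f_n^2\le n^{-1/4}$ and $E_\theta f_n=\theta+O(b_n)$ uniformly for $0\le\theta\le r_n$. Then*
$$\liminf_n\ \frac1{b_n}\sup_{0\le\theta\le\lambda^{1/4}b_n}|E_\theta f_n-\theta|\ge1 .$$

**Proof.** Let $F_n(\theta)=E_\theta f_n$, and let $g_n(w)=F_n(s_nw)/s_n$ for $|w|\le r_n/s_n$. These discs exhaust the plane. Lemma 3.2 i), with $z=-\theta$, shows that
$$g_n(-w)=g_n(w)+o(1/\lambda) \tag{10}$$
uniformly for real $w$. So $|g_n(w)|\le C_1|w+i/\lambda|$ for real $w$, with some $C_1\ge1$.

For complex $w$, apply the same lemma with $z=s_nw$ and $\theta^2=(\operatorname{Re}z^2)^+$. Then $\Delta^2=\lambda d(w)^2+o(1)$. Since $n^{1/8}=e^{\lambda/2}$, it follows that for large $n$,
$$|g_n(w)|\le Cn^{-1/8}s_n^{-1}e^{\lambda d(w)^2/2}\le e^{\lambda Q(w)}.$$

Define
$$u_n(w)=u_n(\bar w)=\frac1\lambda\log^+\frac{|g_n(w)|}{C_1|w+i/\lambda|},\qquad\operatorname{Im}w\ge0 .$$
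This function is continuous, non-negative, zero on the real axis, and subharmonic off that axis. It is therefore subharmonic. Also, $u_n\le Q+\lambda^{-1}\log\lambda$. By (8), the upper semicontinuous regularization of $\limsup u_n$ vanishes on the real axis, and so belongs to $\mathcal U$. Fatou's Lemma now gives $\limsup L_\rho(u_n)\le L_\rho(U)=A$ for small $\rho$. Using (8) again,
$$|\lambda g_n(z/\lambda)|\le C_1(1+|z|)\exp\{(A+o(1))|\operatorname{Im}z|\}$$
uniformly on bounded sets.

Suppose that the lower limit in the lemma is $b<1$. By Montel's Theorem, along a subsequence attaining that limit, $\lambda g_n(z/\lambda)$ converges to an entire function $H$ of exponential type at most $A$. By (10) and the relation $b_n=\beta s_n/(A\lambda)$,
$$\big|H(x)-|x|\big|\le b\beta/A$$
for all real $x$. The function $AH(z/A)$ then contradicts (4). $\diamond$

The next two lemmas show that this bound can be attained.

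**Lemma 3.4.** *Let $0<\gamma<1/10$ and $R\ge1$. For all large $\lambda$ there is a measurable real function $f$ such that, for $0\le x\le R\sqrt\lambda$,*
$$|Ef(x+Z)-\sqrt x|\le\frac{(1+8\gamma)\beta}{A\lambda^{3/4}},\qquad Ef(x+Z)^2\le e^{(1-\gamma)\lambda}.$$

**Proof.** An entire approximation to $|w|$ is constructed first. Choose $H$ as in (4), with error at most $(1+\gamma)\beta$. The Phragmén-Lindelöf Theorem, applied to $[H(z)-H(0)]/z$, gives $|H(z)|\le C(1+|z|)e^{|\operatorname{Im}z|}$. By Lemma 3.1, there is a $\rho>0$ such that, for $|w|\le\rho$, the function $w/\zeta(w)$ is analytic and nonzero,
$$U=|\operatorname{Im}\zeta|,\qquad|w/\zeta(w)|\le(1+\gamma)/A,\qquad2(\operatorname{Im}w)^2\le\gamma U(w).$$
Let $\Lambda=(1-3\gamma)\lambda$ and
$$g_0(w)=e^{-\lambda w^2}\,\frac{w}{\zeta(w)}\,\frac{H(\Lambda\zeta(w))}{\Lambda}.$$
Then, for $|w|\le\rho$,
$$|g_0(w)|\le C\exp\{(1-2\gamma)\lambda U(w)-\lambda|w|^2\}, \tag{11}$$
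and for real $w$ in this range,
$$\big|g_0(w)-|w|e^{-\lambda w^2}\big|\le\frac{(1+\gamma)^2\beta}{A\Lambda}. \tag{12}$$

Let $\chi$ be a smooth cutoff function, equal to one for $|w|\le\rho/2$ and supported in $|w|<\rho$. Hörmander's Theorem [5, Theorem 4.4.2] states that, for any subharmonic $\phi$ on the plane, the equation $\bar\partial q=k$ has a solution with
$$\int|q|^2e^{-\phi}(1+|w|^2)^{-2}\le\int|k|^2e^{-\phi},$$
provided that the right side is finite. The integrals are with respect to area. Apply this with $k=g_0\bar\partial\chi$ and $\phi=2(1-2\gamma)\lambda U$. The right side is at most $Ce^{-\lambda\rho^2/2}$ by (11), and $g_1=\chi g_0-q$ is entire.

Let $D_w$ be the disc of radius $\lambda^{-1}(1+|w|)^{-3}$ about $w$. The average of $|q|$ over $D_w$ is at most
$$C\lambda(1+|w|)^5e^{-\lambda\rho^2/4}\sup_{D_w}e^{(1-2\gamma)\lambda U}. \tag{13}$$
Now $U\le Q$, and $\lambda Q$ has bounded oscillation on $D_w$. So (11), (13) and the mean value property give
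$$|g_1(w)|\le C\lambda(1+|w|)^5e^{(1-2\gamma)\lambda Q(w)}.$$

For real $w$ with $|w|\le\sqrt R$, the function $\lambda U$ is bounded on $D_w$, and (13) is exponentially small. If $|w|\le\rho/4$, then $q$ is analytic on $D_w$, so $q(w)$ is exponentially small. If $|w|>\rho/4$, then $g_1(w)$ is exponentially small by (11) and (13), and so is $|w|e^{-\lambda w^2}$. Thus $g_1$ satisfies (12) on $[-\sqrt R,\sqrt R]$, with an added error $o(1/\lambda)$.

The remaining function $|w|(1-e^{-\lambda w^2})$ has a continuous second derivative that is $O(\sqrt\lambda)$ on the real line. By Jackson's Theorem [12], it is within $O(\lambda^{-5/4})$ on $[-\sqrt R,\sqrt R]$ of a polynomial $g_2$ of degree at most $j=\lceil\lambda^{7/8}\rceil$. Since $g_2$ is bounded on $[-1,1]$, Bernstein's growth inequality gives $|g_2(w)|\le C(1+2|w|)^j$ for all complex $w$.

Symmetrize $g_1+g_2$ to obtain an even entire function $g$ that is real on the real axis. Since $(1+\gamma)^2/(1-3\gamma)<1+8\gamma$, for large $\lambda$,
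$$\big|g(w)-|w|\big|\le\frac{(1+8\gamma)\beta}{A\lambda}\quad(-\sqrt R\le w\le\sqrt R),$$
$$|g(w)|\le(2+|w|)^{C\lambda^{7/8}}e^{(1-2\gamma)\lambda Q(w)}\quad(w\in\mathbb C).$$

Define the entire function $\tilde g$ by $\tilde g(\sqrt\lambda w^2)=\lambda^{1/4}g(w)$. It approximates $\sqrt x$ on $[0,R\sqrt\lambda]$ with the asserted error. It remains to estimate $\tilde g$ without bias.

If $x$ is in this interval and $x+z=\sqrt\lambda w^2$, then $\lambda d(w)^2\le|z|^2$ and $\log(2+|w|)\le C(1+|z|^2/\lambda)$. So $|\tilde g(x+z)|^2\le\exp\{(1-\frac32\gamma)(\lambda+|z|^2)\}$ for large $\lambda$, and
$$\sum_{j\ge0}\frac{\tilde g^{(j)}(x)^2}{j!}=\frac1\pi\int_{\mathbb C}|\tilde g(x+z)|^2e^{-|z|^2}\le e^{(1-\gamma)\lambda}.$$
The series $f_x(y)=\sum_j\tilde g^{(j)}(x)He_j(y-x)/j!$ therefore converges in $L^2$ of $N(x,1)$, with squared norm at most $e^{(1-\gamma)\lambda}$. It satisfies $Ef_x(x'+Z)=\tilde g(x')$ for every real $x'$. By completeness of the normal family, $f_x=f_0$ almost everywhere. Take $f=f_0$. $\diamond$

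**Lemma 3.5.** *i) There are non-negative functions $\tilde\sigma_m^2$ of $|X_1|,\dots,|X_m|$ for which $E(\tilde\sigma_m^2/\sigma^2-1)^2=O(m^{-1/2})$.*

*ii) For each $\gamma>0$ there are non-negative functions $\hat\sigma_m^2$ of $|X_1|,\dots,|X_m|$ such that $\tau_m=\hat\sigma_m^2/\sigma^2$ satisfies*
$$|E\tau_m-1|\le(1+\gamma)b_m,\qquad E(\tau_m-1)^2=o(b_m),\qquad E|\tau_m-\tau_m^\circ|=o(b_m)$$
*for large $m$. Here $\tau_m^\circ$ depends only on the parameters and the residuals $X_i-\bar X_m$.*

*All the bounds are uniform in $\mu$ and $\sigma$.*

**Proof.** Let $M_2$ and $M_4$ be the averages of $X_i^2$ and $X_i^4$ over $i\le n$, and let
$$W=\frac12\Big(3-\frac{M_4}{M_2^2}\Big),\qquad B=\frac{M_4-M_2^2}{2M_2}\ge0 .$$
Here $EX_1^4=(3-2\theta^2)v^2$ and $\operatorname{Var}X_1^2=2v\sigma^2(1+\theta)$.

Two facts give uniformity in the parameters. First, $Ee^{-sY_1^2}\le(1+2s)^{-1/2}$ for $s\ge0$, so the negative moments of $M_2/v$ are at most those of $\chi_n^2/n$. Second, nonconstant polynomials in $Z$ of degree at most four have uniformly bounded standardized moments of each order. Write $Z_i=(X_i-\mu)/\sigma$, and let $O_2$ denote order in $L^2$. Expanding the two ratios gives
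$$\frac B{\sigma^2}=1+\theta+O_2(n^{-1/2}),\qquad W=\theta^2+\frac1n\sum_{i\le n}\psi(Z_i)+O_2(n^{-1}), \tag{14}$$
where $\psi$ is the quartic polynomial defined by
$$\psi(Z_i)=(3-2\theta^2)(Y_i^2-1)-\tfrac12(Y_i^4-3+2\theta^2).$$
By direct calculation and (9),
$$E\psi(Z)=0,\qquad E\psi(Z)^2=6+O(\theta^2),\qquad|E\psi'(Z)|=4[\theta(1-\theta)]^{3/2}. \tag{15}$$

Both estimates will have the form $BJ$, where $J\in[0,2]$ estimates $1/(1+\theta)$. By (14), it suffices to study
$$e(J)=(1+\theta)J-1 .$$

First let $J_0=1/(1+\sqrt{W^+})$. The elementary inequalities
$$|\sqrt{W^+}-\theta|\le\min\Big\{|W-\theta^2|^{1/2},\frac{|W-\theta^2|}\theta\Big\},\qquad\Big|\sqrt{W^+}-\theta-\frac{W-\theta^2}{2\theta}\Big|\le\frac{(W-\theta^2)^2}{2\theta^3}$$
give, with an absolute constant $C$,
$$Ee(J_0)^2\le\frac C{\sqrt n},\qquad E|e(J_0)|\le\frac C{\theta\sqrt n},\qquad|Ee(J_0)|\le\frac C{n\theta^3}+\frac C{\sqrt n}. \tag{16}$$
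This proves i), with $n=m$ and $\tilde\sigma_m^2=BJ_0$.

For ii), suppose that $\gamma<1/10$, and let $n=m-\lceil\gamma m\rceil$. Compute $W'$ in the same way as $W$, from the other $m-n$ observations. If the constant $R$ is sufficiently large, then for large $m$,
$$|Ee(J_0)|\le b_n\quad\text{when }\theta^2\ge Rs_n^2,\qquad P[|W'-\theta^2|>Rs_n^2]=O(n^{-1/2}). \tag{17}$$
The first relation follows from (16). The second follows from (14) and the Berry-Esseen Theorem, with Chebyshev's inequality for the remainder.

Take $f$ from Lemma 3.4, with $4R$ in place of $R$. Let $T$ be $(6/n)^{1/4}f$ truncated at $\pm n^{-\gamma/8}$, and let
$$J_1=1-\int T\big(\sqrt{n/6}\,W+n^{-1/8}y\big)\varphi(y)\,dy .$$
Suppose that $\theta^2\le4Rs_n^2$, and put $x=\sqrt{n/6}\,\theta^2$. The second moment of $(6/n)^{1/4}f(x+Z)$ is $O(n^{-(1+\gamma)/4})$, so truncation changes its mean by $O(n^{-1/4-\gamma/8})$. Hence
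$$|ET(x+Z)-\theta|\le(1+8\gamma+o(1))b_n,\qquad ET(x+Z)^2=o(b_n).$$

The mean central limit theorem [2] bounds the Wasserstein distance between a standardized sum of $n$ i.i.d. terms and $Z$ by $n^{-1/2}$ times their standardized third absolute moment. So, by (14) and (15), the Wasserstein distance between $\sqrt{n/6}\,W$ and $x+Z$ is $O(\sqrt{\lambda/n})$. After independent normal noise of standard deviation $n^{-1/8}$ is added to the former, its total variation distance from $N(x,1)$ is
$$O\big(n^{1/8}\sqrt{\lambda/n}+n^{-1/4}\big)=O(n^{-1/4}).$$
Since $|T|\le n^{-\gamma/8}$, it follows that
$$|Ee(J_1)|\le(1+9\gamma)b_n,\qquad Ee(J_1)^2=o(b_n)\qquad\text{when }\theta^2\le4Rs_n^2. \tag{18}$$

Let $I$ be the function of $W'$ that equals one below $2Rs_n^2$, equals zero above $3Rs_n^2$, and is linear in between. Put
$$J=IJ_1+(1-I)J_0,\qquad\hat\sigma_m^2=BJ.$$
The weight $I$ is independent of $J_0$ and $J_1$. Outside an event of probability $O(n^{-1/2})$, it equals one when $\theta^2\le Rs_n^2$ and zero when $\theta^2\ge4Rs_n^2$. So (16)–(18) give $|E\tau_m-1|\le(1+10\gamma)b_n$ and $E(\tau_m-1)^2=o(b_n)$.

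It remains to construct $\tau_m^\circ$. If $\theta>r_n$, take $\tau_m^\circ=1$. By (16) and (17), the error is $O(n^{-1/2}/r_n)=o(b_n)$.

If $\theta\le r_n$, let $\tau_m^\circ$ be the value of $(1+\theta)J$ when $W$ is replaced by
$$\theta^2+\frac1n\sum_{i\le n}\psi(Z_i-\bar Z_m),$$
and $W'$ is replaced similarly. By Taylor's formula, (14) and (15), these replacements change $W$ and $W'$ by $O_2(n^{-7/8}\log^{3/2}n)$. Now $J_1$ has Lipschitz constant $O(n^{(5-\gamma)/8})$, $I$ has Lipschitz constant $O(\sqrt n)$, and $J_0$ is Hölder continuous with exponent $\frac12$ and constant one. So the error is again $o(b_n)$.

Since $b_n/b_m\to(1-\gamma)^{-1/4}$, the lemma follows by starting with a smaller $\gamma$. $\diamond$

## 4. Proof of the Main Result

**The Upper Bound.** Fix $0<\gamma<1/6$, and take $\hat\sigma_m^2$ from Lemma 3.5. By (7), uniformly for $0\le\epsilon\le1$,
$$E\Gamma[(1+\epsilon)\tau_m]\ge\epsilon-(1+\gamma)b_m-C\epsilon^2-o(b_m). \tag{19}$$

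For two stages, let $\epsilon=(1+2\gamma)b_m$. Take $1+\lfloor(1+\epsilon)a\hat\sigma_m^2\rfloor$ further observations, and let $\hat\mu$ be their mean. The coverage is at least $EG[(1+\epsilon)\tau_m]$, which is at least $1-\alpha$ for large $m$, by (19). Also,
$$E(t)\le m+1+\eta[1+(2+4\gamma)b_m].$$
This proves (5), since $\gamma$ is arbitrary.

For three stages, let
$$m=\lceil\eta_0^{2/3}\rceil,\qquad n=m+\lceil(1-2\gamma)a\tilde\sigma_m^2\rceil,\qquad\epsilon=(1+2\gamma)b_n+\eta_0^{-3/10}.$$
By Lemma 3.5 i),
$$P[n<(1-3\gamma)\eta]=O(\eta_0^{-1/3}). \tag{20}$$
Set the initial sample aside and number the later observations from one. Take $n$ of them in the second stage and compute $\hat\sigma_n^2$. In the third stage, bring their number up to
$$N=\big\lceil\max\{(1+\gamma)n,\ (1+\epsilon)a\hat\sigma_n^2\}\big\rceil .$$
Thus $t=m+N$. Let $\hat\mu=\bar X_N$.

Validity is checked first. If $\eta\le1$, the maximal inequality for the reverse martingale $\bar X_j$ bounds the probability of error by $1/(c^2m)$, which is less than $\alpha$ for large $\eta_0$.

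If $\eta>1$, condition on an initial sample for which $n\ge\eta/2$. Given the second sample too, the coverage is $\Phi(z_+)-\Phi(z_-)$, where
$$z_\pm=\frac{\pm cN/\sqrt\eta-n(\bar X_n-\mu)/\sigma}{\sqrt{N-n}} .$$
For $N\ge(1+\gamma)n$, the derivative of this coverage with respect to $N$ is $O(1/\sqrt{n\eta})$, uniformly in $\bar X_n$. Define $N^\circ$ as $N$ was defined, with $\eta\tau_n^\circ$ in place of $a\hat\sigma_n^2$. Then $E|N-N^\circ|\le1+o(\eta b_n)$, so replacing $N$ by $N^\circ$ changes the coverage by $o(b_n)$.

Since $N^\circ$ is independent of $\bar X_n$, the coverage after this replacement is $EG(N^\circ/\eta)$. Moreover, $G(\max\{\frac12,\cdot\})$ is Lipschitz, and so
$$EG(N^\circ/\eta)\ge EG[\max\{\tfrac12,(1+\epsilon)\tau_n^\circ\}]\ge EG[(1+\epsilon)\tau_n]-o(b_n).$$
By (19), the conditional coverage is at least $1-\alpha+\frac12G'(1)\eta_0^{-3/10}$ for large $\eta_0$. Together with (20), this proves (1).

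For the expected sample size, let $\tilde\tau=\tilde\sigma_m^2/\sigma^2$. Then
$$N\le2m+3+(1+\epsilon)\eta\tau_n+\eta[(1-\gamma)\tilde\tau-\tau_n]^+,$$
and the positive part is at most $[(\tilde\tau-1)^2+(\tau_n-1)^2]/\gamma$. So
$$E(t)\le\eta+(2+4\gamma)\eta E(b_n)+O(m+\eta\,\eta_0^{-3/10}).$$
For large $x$, the function $b_x$ is decreasing, and $xb_x$ is increasing and concave. Off the event in (20), therefore,
$$\eta b_n\le(1-3\gamma)^{-1}(m+\eta)b_{m+\eta}.$$
Jensen's inequality now gives
$$\bar r(\delta)\le\frac{2+4\gamma}{1-3\gamma}(m+\eta_0)b_{m+\eta_0}+O(\eta_0^{7/10}).$$
It follows that $V_\infty\le V_3\le(2+o(1))\eta_0b_{\eta_0}$.

**The Lower Bound.** Fix $0<\gamma<1$. It will be shown that, for all $n$ beyond a bound depending only on $\alpha$ and $\gamma$, no valid blinded procedure satisfies
$$E_{\mu,\sigma}(t)\le[1+2(1-\gamma)b_n]\eta\qquad\text{for all }\mu\text{ and all }\eta\ge\eta_1 \tag{21}$$
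in either of the following cases:

(a) $\eta_1\ge n$, and $t$ is determined by $\omega,|X_1|,\dots,|X_n|$;

(b) $\eta_1=n/(1+\gamma)^3$, and $t$ is any blinded stopping time.

Suppose that such procedures exist for a sequence of $n\to\infty$. They will be converted into estimates of $\theta$ that violate Lemma 3.3.

Fix an integer $M\ge1+\Gamma(\infty)+c_0\Gamma(\infty)^2$. Let $t^*=t$, except that in case (b) let $t^*=\infty$ when $t>Mn$. Let $v$ be random, with $\log(av)$ uniform between $\log[(1+\gamma)\eta_1]$ and $\log[(1+\gamma)^2\eta_1]$. Let $E_\theta$ denote expectation when $\mu=\sqrt{\theta v}$ and $\sigma^2=(1-\theta)v$. For $0\le\theta\le r_n$ and large $n$,
$$\eta_1\le\eta\le(1+\gamma)^2\eta_1.$$
Put
$$k=n^{2/3},\qquad S=\frac{t^*+k}{av},\qquad\tau=\frac S{1-\theta}.$$
Then $S$ is a function of $v,\omega,Y_1,\dots,Y_{Mn}$ that does not involve $\theta$. The pair $(v,\omega)$ is independent of the $Y_i$, and its distribution is free of $\theta$.

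By (7) and the choice of $M$, $\Gamma(\tau)+c_0\Gamma(\tau)^2\le(t+k)/\eta-1$, even when $t^*=\infty$. So (21) gives
$$E_\theta[\Gamma(\tau)+c_0\Gamma(\tau)^2]\le2(1-\gamma)b_n+O(n^{-1/3}) \tag{22}$$
uniformly for $0\le\theta\le r_n$. The next step is to show that validity implies
$$E_\theta\Gamma(\tau)\ge-O(n^{-1/3}) \tag{23}$$
uniformly in the same range.

To prove (23), use a normal prior for the mean, as in Wolfowitz [17]. Keep $\sigma^2=(1-\theta)v$, let $\nu=\sqrt{\theta/(1-\theta)}$, and take $\mu=\sigma\nu'$, where $\nu'\sim N(\nu,1/k)$ is independent of $v$. Given $\sigma$, $\omega$ and the unblinded data at termination, $\mu$ is normal with variance $\sigma^2/(t+k)$. So no interval of length $2h$ has posterior probability greater than $G[(t+k)/\eta]$. By (1), under this prior,
$$E\,\Gamma\Big[\frac{t^*+k}{a(1-\theta)v}\Big]\ge0. \tag{24}$$

The parameters of the blinded data are now
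$$\theta'=\frac{\nu'^2}{1+\nu'^2},\qquad v'=v\,\frac{1+\nu'^2}{1+\nu^2},$$
and $E|\log(v'/v)|\le E|\nu'-\nu|\le n^{-1/3}$. Since $x\Gamma'(x)$ is bounded, replacing $v$ by $v'$ in the denominator of (24) changes the expectation by $O(n^{-1/3})$. Given $\nu'$, the total variation distance between the distributions of $v'$ and $v$ is $O(|\log(v'/v)|)$. It follows that
$$EF(\theta')\ge-O(n^{-1/3}),\qquad\text{where}\quad F(z)=E_z\Gamma\Big(\frac S{1-\theta}\Big).$$

The function $F$ is uniformly bounded on $[0,1)$. By Lemma 3.2 i), it is also analytic and uniformly bounded on the disc $|z-\theta|\le\rho_n$, where $\rho_n=n^{-1/4}/\log n$. Cauchy's estimates give $|F'(\theta)|\le C/\rho_n$ and
$$|F(\theta')-F(\theta)-F'(\theta)(\theta'-\theta)|\le C(\theta'-\theta)^2/\rho_n^2$$
when $|\theta'-\theta|\le\rho_n/2$. Boundedness extends the last inequality to all $\theta'$. Since $E\theta'-\theta=O(1/k)$ and $E(\theta'-\theta)^2=O(r_n/k)$,
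$$EF(\theta')-F(\theta)=O(n^{-5/12}\log^3n).$$
This proves (23).

Relations (22) and (23) give
$$E_\theta\Gamma(\tau)^2=O(b_n),\qquad|E_\theta\Gamma(\tau)-(1-\gamma)b_n|\le(1-\gamma+o(1))b_n .$$
Also, by (7) and Taylor's theorem,
$$\Gamma(S)=\Gamma(\tau)-\theta+O(\theta|\Gamma(\tau)|+\theta^2),$$
and this remains true when $\tau=\infty$. So the bounded statistic $f=(1-\gamma)b_n-\Gamma(S)$ satisfies
$$|E_\theta f-\theta|\le(1-\gamma+o(1))b_n,\qquad E_\theta f^2=O(b_n)=o(n^{-1/4}) \tag{25}$$
uniformly for $0\le\theta\le r_n$. In case (a), its average over $(v,\omega)$ is a function of $Y_1,\dots,Y_n$ that contradicts Lemma 3.3.

In case (b), $t>n$ implies $\tau>1+\gamma$, so that $P_\theta[t>n]=O(b_n)$. Hence $F_1(\theta)=E_\theta(f\mathbf 1_{\{t>n\}})$ is $O(b_n)$ for $0\le\theta\le r_n$. Lemma 3.2 ii), applied with sample size $Mn$, and Schwarz's Lemma give
$$F_1(\theta)-F_1(0)=O\big(b_n\theta(n\log n)^{1/4}\big)=o(b_n)\qquad\text{for }0\le\theta\le\lambda^{1/4}b_n .$$
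Now average $f\mathbf 1_{\{t\le n\}}+F_1(0)$ over $(v,\omega)$. The result depends only on $Y_1,\dots,Y_n$ and satisfies the hypotheses of Lemma 3.3. By (25), its absolute bias is at most $(1-\gamma+o(1))b_n$ for $\theta\le\lambda^{1/4}b_n$. This is again a contradiction, so (21) is impossible for all $n\ge m_*$, say.

It remains to bring in $\Xi_0$. Let $\delta$ be valid, with $t\ge m$ and $\bar r(\delta)<\infty$. Given $(\mu,\sigma)$ with $\eta>\eta_0$, consider two-point priors in $\Xi_0$ that have one atom at $(\mu,\sigma)$ and the other at a variance tending to zero. The mass of the first atom tends to $\eta_0/\eta$. Therefore
$$\frac{E_{\mu,\sigma}(t)}\eta\le1+\frac{\bar r(\delta)-m}{\eta_0}+\frac m\eta. \tag{26}$$

For a two-stage procedure, let $n=\max(m,m_*)$. If $\bar r(\delta)<m+2(1-\gamma)\eta_0b_n$, then (26) gives (21) in case (a), for sufficiently large $\eta_1$. This proves (6).

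For an arbitrary blinded procedure, use (26) with $m=0$. Take case (b) with $n=\lfloor(1+\gamma)^3\eta_0\rfloor+1$, so that $\eta_1>\eta_0$. For large $\eta_0$, this gives
$$V_\infty\ge2(1-\gamma)\eta_0b_n\sim2(1-\gamma)(1+\gamma)^{-3/4}\eta_0b_{\eta_0}.$$
Letting $\gamma\downarrow0$ completes the proof of Theorem 2.1. $\diamond$
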